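# Low-rank certificates for the network community profile can be vacuous up to the Barvinok–Pataki rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Seshadhri and Gleich bound the $\mu$-conductance of a graph from below by finding a KKT point of a rank-$k$ factorized semi-definite program (SDP) and subtracting an eigenvalue correction. We show that this bound can be negative at *every* KKT point until $k$ is essentially large enough to solve the SDP exactly. Let $k_{\rm BP}(n)\approx\sqrt{2n}$ be the Barvinok–Pataki rank. For all large $n$ we construct an $n$-vertex weighted graph with loops, and a small $\mu$, for which the bound is negative whenever $k\le k_{\rm BP}(n)-2$. On the same graph, a degree-normalized correction fails at these ranks for any fixed $\mu\in(0,1/2)$. We also construct simple regular graphs on which, for any fixed $\mu\in(0,1/2)$, a nonnegative bound requires rank $n^{\Omega(1)}$. In both families the community profile rises, and both the SDP and its rank-one restriction give the $\mu$-conductance within a factor $1+o(1)$.

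## 1 Introduction

In many social and information networks, the best clusters that algorithms can find are small. The network community profile (NCP) records this by plotting the least conductance against set volume [11]. To confirm that the profile rises, one needs lower bounds on the conductance of large sets.

Huang, Seshadhri and Gleich [10] obtain such bounds from an SDP relaxation of $\mu$-conductance, a notion due to Lovász and Simonovits [13]. They factor the matrix variable at rank $k$, following Burer and Monteiro [5], and compute a KKT point. They then subtract a multiple of the most negative eigenvalue's magnitude in the dual slack matrix. The result is a valid bound at every rank, and they recommend $k=5$. They give no a priori estimate of the correction, and they report runs in which it made the bound negative.

> *How large must the rank be before some KKT point certifies anything at all?*

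**Main contributions.**

1. On weighted graphs with loops, and for the worst $\mu$, the rank must be at least $k_{\rm BP}(n)-1$ (Theorem 1). If the correction is normalized by degrees, the same holds for every fixed $\mu\in(0,1/2)$.
2. This is sharp to within one. When the balance constraint is imposed in linear form and no vertex has more than half the volume, some KKT point of rank $k_{\rm BP}(n)$ certifies the full SDP value (Proposition 3).
3. On simple regular graphs, rank $n^{\Omega(1)}$ is necessary (Theorem 2). One graph defeats all $\mu\le 1/2-o(1)$ at once, so the stepwise maximum over $\mu$ used in [10] recovers only a vanishing fraction of the true value.

These lower bounds cover all KKT points, including global minimizers. A better solver for the low-rank program therefore cannot avoid them.

**High-level outline.** The correction is charged to the whole graph, even when the offending eigenvector lives on a tiny part of it. We plant a small unit-diagonal SDP in a graph, so that it barely affects the objective but spoils the slack matrix.

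The difficulty is that edge weights are nonnegative, so edges only pull vectors together. Repulsion must come from the balance constraint, which acts in proportion to volume. Our planted problem therefore has *heavy* vertices, which may repel, and *light* vertices, which may only attract one another. The correction is generous on heavy vertices and negligible on light ones. We build planted problems that defeat such a correction at every low-rank critical point, and embed them exactly in the $\mu$-conductance program. Finally, we replace each vertex by an expander to obtain a simple regular graph.

## 2 Preliminaries and Technical Setting

Let $G$ be a connected graph on $n$ vertices, with nonnegative weights, degrees $d_v\ge1$ and Laplacian $L$. A loop adds its weight to the degree and does not change $L$. The conductance of a set $S$ is $\partial S/\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}$. The $\mu$-conductance $\phi_\mu$ is the least conductance of a set with $\mu\,\mathrm{Vol}(G)\le \mathrm{Vol}(S)\le \mathrm{Vol}(G)/2$. Throughout, $0<\mu<1/2$, and
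$$
\pi=\frac{d}{\mathrm{Vol}(G)},\quad \Pi=\mathrm{Diag}(\pi),\quad \mathcal L=\frac{L}{\mathrm{Vol}(G)},\quad M=\frac{1-\mu}{\mu},\quad k_{\rm BP}(n)=\max\Big\{k:\tbinom{k+1}2\le n\Big\}.
$$
All implied constants are absolute.

### 2.1 The low-rank program and its bound

After scaling by $\sqrt{\mathrm{Vol}(G)}$, the program of [10] has a variable $Y\in\mathbb R^{n\times k}$ with rows $y_v$:
$$
\text{minimize } f(Y)=\mathrm{Tr}(Y^T\mathcal LY)\quad\text{subject to}\quad \sum_v\pi_v|y_v|^2=1,\quad \sum_v\pi_vy_v=0,\quad \frac1M\le|y_v|^2\le M. \tag{1}
$$
Write $\lambda_\mu$ for its optimum at $k=1$ and $\lambda^{\rm sdp}_\mu$ for its optimum at $k=n$. It is shown in [10] that $\lambda^{\rm sdp}_\mu\le\lambda_\mu\le2\phi_\mu$.

A *stationary point* is a feasible $Y$ together with multipliers $\lambda\in\mathbb R$, $g\in\mathbb R^n$ and $w\in\mathbb R^k$ such that
$$
ZY=\pi w^T,\quad\text{where } Z=\mathcal L-\Pi\,\mathrm{Diag}(g), \tag{2}
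$$
$$
g_v>\lambda\ \Rightarrow\ |y_v|^2=1/M,\qquad g_v<\lambda\ \Rightarrow\ |y_v|^2=M. \tag{3}
$$
These are the KKT conditions of (1). Let $\theta$ and $\vartheta$ be the least nonnegative numbers for which $\mathrm{Vol}(G)Z+\theta I$ and $Z+\vartheta\Pi$ are positive semi-definite on $\pi^\perp$. Define
$$
\mathrm{LB}=\tfrac12\Big(f(Y)-\theta\min\Big\{1,\frac{Mn}{\mathrm{Vol}(G)}\Big\}\Big),\qquad \widehat{\mathrm{LB}}=\tfrac12\big(f(Y)-\vartheta\big).
$$

This setup is slightly more generous than that of [10], where the balance constraint is squared. A KKT point there, with diagonal multipliers $\gamma_v$, is a stationary point with $w=0$ and $g_v=\lambda+\gamma_v/d_v$. Its slack matrix is $\mathrm{Vol}(G)Z$ plus a multiple of $dd^T$, and the eigenvalue is taken over all of $\mathbb R^n$. Hence **the output of Algorithm 1 in [10] is at most $\mathrm{LB}$**. We also study the degree-normalized bound $\widehat{\mathrm{LB}}$, to show that the failure does not come from a loose trace estimate.

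### 2.2 Rank bounds and spurious critical points

Barvinok [2] and Pataki [16] showed that if $n$ linear equations have a positive semi-definite solution, then they have one of rank at most $k_{\rm BP}(n)$. Above this rank, second-order critical points are optimal for generic costs, under regularity assumptions [4, 6]. Waldspurger and Waters [17] showed that this threshold is essentially tight. O'Carroll, Srinivas and Vijayaraghavan [15] gave non-generic failures above it. These counterexamples exhibit *some* bad critical point, and other critical points of the same rank may be optimal.

The closest result that applies to all low-rank points is that of Bhardwaj and Narayanan [3]. They construct graphs whose Max-Cut SDP has a unique optimum, of rank $k_{\rm BP}(n)$. This forces a nonzero correction at smaller ranks, but does not force a large one.

### 2.3 Approximation at low rank

For diagonally constrained SDPs, the objective gap at a second-order critical point is $O(1/k)$ times the range of the objective [14, 12]. For $\mu$-conductance, Huang and Gleich [8] prove a Cheeger inequality for $\lambda_\mu$. These results concern objective values. Our subject is the eigenvalue certificate, a version of which also controls rank updates and termination in the solver SDPLR+ [9]. We know of no earlier rank lower bound for making this certificate nonnegative.

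## 3 Main Theorems

**Theorem 1.** *Let $n$ be sufficiently large and put $r=k_{\rm BP}(n)-1$. There are a connected weighted graph with loops on $n$ vertices, and numbers $\ell>0$ and $0<\nu<r^{-2}$, with the following properties.*

*(a) A set of volume $\nu\,\mathrm{Vol}(G)$ has conductance at most $2\ell/r$. For $r\nu\le\mu\le\frac12-\frac1r$,*
$$
(1-1/r)\,\ell\ \le\ \lambda^{\rm sdp}_\mu\ \le\ \lambda_\mu\ \le\ 2\phi_\mu\ \le\ (1+1/r)\,\ell .
$$

*(b) For $\mu=r\nu$, every stationary point with $k<r$ has $\mathrm{LB}<0$.*

*(c) For $\frac1r\le\mu\le\frac12-\frac1r$, every stationary point with $k<r$ has $\widehat{\mathrm{LB}}<0$.*

**Theorem 2.** *For every sufficiently large integer $r$ there are a connected simple regular graph on $r^{O(1)}$ vertices, and numbers $\ell>0$ and $0<\nu<r^{-2}$, for which (a) holds and every stationary point with $k<r$ satisfies*
$$
\mathrm{LB}<0\ \text{ if } r\nu\le\mu\le\tfrac12-\tfrac1r,\qquad \mathrm{LB}\le 2\ell/r\ \text{ if } \mu<r\nu .
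$$
*The same inequalities hold for $\widehat{\mathrm{LB}}$ at those stationary points that also have $f(Y)\le r\ell$.*

**Proposition 3.** *If no vertex has more than half the volume, then for each $\mu\in(0,1/2)$ some stationary point with $k=k_{\rm BP}(n)$ has $\mathrm{LB}=\widehat{\mathrm{LB}}=\lambda^{\rm sdp}_\mu/2$.*

We first record what a nonnegative bound implies. We then build the planted problems, embed them in a weighted graph, and pass to a simple graph. From now on $r$ is sufficiently large.

### 3.1 Consequences of a nonnegative bound

**Lemma 4.** *Let $s=\min\{d_{\min},Mn\pi_{\min}\}$. Every stationary point satisfies $f-\vartheta\le\lambda^{\rm sdp}_\mu$ and $2\,\mathrm{LB}\le f-s\vartheta$. In particular, if $s>1$ and $\mathrm{LB}\ge0$, then*
$$
\vartheta\le f\le\frac{s}{s-1}\,\lambda^{\rm sdp}_\mu .
$$

*Proof.* By (2), $f(Y)=\sum\pi_vg_v|y_v|^2$. Let $Y'$ be feasible, with any number of columns. By (3), $\sum\pi_v(g_v-\lambda)(|y'_v|^2-|y_v|^2)\ge0$. Therefore
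$$
f(Y')=\sum\pi_vg_v|y_v'|^2+\mathrm{Tr}(Y'^TZY')\ge f(Y)-\vartheta .
$$
Since $I\preceq \mathrm{Vol}(G)\Pi/d_{\min}$, we have $\theta\ge d_{\min}\vartheta$, which gives the second inequality. If $\mathrm{LB}\ge0$, then $\vartheta\le f/s$, and so $f-f/s\le\lambda^{\rm sdp}_\mu$. ∎

### 3.2 Two planted problems

A *gadget* is a symmetric $N\times N$ matrix $C_0$ with zero diagonal and entries in $[-1,1]$. Each index is labeled light or heavy, and entries between two light indices are nonpositive.

A *critical configuration* is a matrix $U$ with unit rows such that $SU=0$ for some $S=C_0+(\text{a diagonal matrix})$. Taking the inner product of each row of this equation with the corresponding row of $U$ determines $S$ as a continuous function of $U$ and $C_0$.

We say that the gadget *forces rank $r$ with margin $\eta\in(0,1]$* if every critical configuration with fewer than $r$ columns satisfies
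$$
S+\eta I_{\rm light}+2r^5I_{\rm heavy}\not\succeq0. \tag{4}
$$
Here $I_{\rm light}$ and $I_{\rm heavy}$ are the coordinate projections. We use the same letter for an index and its unit vector.

Both gadgets are built from one piece. Put $\alpha=3/5$ and $\beta=4/5$. A *link* between a light index $a$ and a heavy index $b$ consists of a new light index $z$ and the entries
$$
(C_0)_{za}=-\alpha,\qquad (C_0)_{zb}=-\beta,\qquad (C_0)_{ab}=\alpha\beta .
$$
Let $t=\langle a,b\rangle$ and $\zeta=S_{zz}$. Row $z$ of $SU=0$ reads $\zeta z=\alpha a+\beta b$, so $|\zeta|=\sqrt{1+2\alpha\beta t}\ge1/5$. If $\zeta>0$, eliminating $z$ by a Schur complement changes the $(a,b)$ entry to
$$
\psi(t)=\alpha\beta\big(1-(1+2\alpha\beta t)^{-1/2}\big).
$$
On $[-1,1]$ we have $\psi'\ge 144/1715>1/12$. Hence
$$
t\,\psi(t)\ge t^2/12,\qquad \psi(t)=(\alpha\beta)^2t+O(t^2). \tag{5}
$$

The first gadget uses few indices, but its margin is not explicit.

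**Lemma 5.** *Some gadget with $N=\binom{r+2}2-3$ forces rank $r$ with a positive margin.*

*Proof.* Call a critical configuration *stable* if the light principal submatrix of $S$ is positive semi-definite. By induction on $j$, we build a gadget with $\binom{j+2}2-2$ indices whose heavy vectors $b_1,\dots,b_j$ are linearly independent in every stable configuration. For $j=1$, take a single heavy index.

For the inductive step, add a light index $a$ and a link from $a$ to each $b_i$, with all these new entries multiplied by $\xi>0$. Add a heavy index $b_{j+1}$ whose only nonzero entry is $(C_0)_{ab_{j+1}}=-\xi^2$. This adds $j+2$ indices. In any critical configuration, row $b_{j+1}$ gives $b_{j+1}=\pm a$.

Suppose that along a sequence $\xi\to0$ there are stable configurations in which $b_1,\dots,b_j,a$ are dependent. We may take the number of columns equal to the number of indices, and pass to a convergent subsequence. The old rows converge to a stable configuration of the old gadget. Thus the limits of $b_1,\dots,b_j$ are independent.

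Divide the rows of $S$ belonging to $a$ and the new links by $\xi$, and take the limit. The entry $-\xi^2$ disappears, and the principal submatrix on these indices stays positive semi-definite. Each link therefore has $\zeta>0$. Eliminating the links leaves a diagonal entry $p\ge0$ at $a$, and row $a$ becomes
$$
p\,a+\sum_{i\le j}\psi(t_i)\,b_i=0,\qquad t_i=\langle a,b_i\rangle .
$$
So $0\le p=-\sum t_i\psi(t_i)$, and (5) gives $t_i=0$ for all $i$. The limits of $b_1,\dots,b_j,a$ are then independent. This is a contradiction, since dependence is a closed condition. Any small enough $\xi$ completes the step.

In the last step, omit the index $b_r$. The same argument shows that $b_1,\dots,b_{r-1},a$ are independent in every stable configuration. Hence no critical configuration in $\mathbb R^{r-1}$ is stable. These configurations form a compact set. The least eigenvalue of the light submatrix is therefore at most $-2\eta$ on all of them, for some $\eta\in(0,1]$. This implies (4). ∎

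The second gadget is about twice as large and has a polynomial margin.

**Lemma 6.** *Some gadget with $N=r^2+2r$, whose entries are integer multiples of $1/(25r^5)$, forces rank $r$ with margin $\eta=r^{-22}$.*

*Proof.* Take light indices $a_1,\dots,a_r$, heavy indices $b_1,\dots,b_r$, and a link for every pair $(a_j,b_i)$. Subtract $\omega=r^{-5}$ from each entry $(a_i,b_i)$. Consider a critical configuration for which the matrix in (4) is positive semi-definite. We show that the matrix $T$ with entries $t_{ij}=\langle b_i,a_j\rangle$ is invertible, so that there are at least $r$ columns.

Each link has $\zeta_{ij}\ge-\eta$, and hence $\zeta_{ij}\ge1/5$. Eliminate all links from $S$. Let $p_j$ and $q_i$ be the resulting diagonal entries at $a_j$ and $b_i$. The $(b_i,a_j)$ entry becomes $-R_{ij}$, where $R=\omega I-\psi(T)$ and $\psi$ acts entrywise. Criticality gives
$$
p_ja_j=\sum_iR_{ij}b_i,\qquad q_ib_i=\sum_jR_{ij}a_j. \tag{6}
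$$

Test the matrix in (4) on a vector with entries $x_j$ at $a_j$, $x_i'$ at $b_i$, and $(\alpha x_j+\beta x'_i)/\zeta_{ij}$ on the links. The square of the last entry is at most $25(x_j^2+x_i'^2)$, and $(1+25r)\eta\le\omega^4$. So the Schur complement becomes positive semi-definite when we add $\omega^4$ to each $p_j$ and $2r^5+1$ to each $q_i$. In particular,
$$
p_j\ge-\omega^4,\qquad R_{ij}^2\le(p_j+\omega^4)(q_i+2r^5+1). \tag{7}
$$

Let $\tau_j$ be the Euclidean norm of column $j$ of $T$. By (5)–(7),
$$
-\omega^4\le p_j=\sum_iR_{ij}t_{ij}\le\omega\tau_j-\tau_j^2/12 .
$$
Thus $\tau_j\le13\omega$. It follows that $R_{ij}=O(\omega)$ and $q_i=\sum_jR_{ij}t_{ij}=O(r\omega^2)$.

Next we show that $p_j$ is much smaller than $\omega^2$. By (6),
$$
\sum_lp_l\,a_la_l^T=\sum_{i,l}R_{il}\,b_ia_l^T=\sum_iq_i\,b_ib_i^T .
$$
Evaluating the outer quadratic forms at $a_j$ gives
$$
p_j-r\omega^4\le\sum_iq_it_{ij}^2=O(r\omega^4).
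$$
Now (7) yields $R_{ij}=O(r^3\omega^2)$. By (5), the entries of $\omega I-(\alpha\beta)^2T$ are also $O(r^3\omega^2)$. The operator norm of this matrix is then $O(r^4\omega^2)=O(\omega/r)$, which is less than $\omega$. Hence $T$ is invertible. ∎

### 3.3 A weighted graph containing the planted problem

Fix a gadget on an index set $K$ of size $N\le2r^2$ that forces rank $r$ with margin $\eta$. Set
$$
\kappa=r^8,\qquad \Lambda=r^{12},\qquad \nu=\frac{\eta}{2r^{13}},\qquad \delta=\nu^3,\qquad \ell=\frac{\delta^2}r,\qquad \varepsilon=\frac{\ell}{\Lambda}.
$$
The vertices are $K$, a *whisker* $o$, and two *bulk* vertices $+$ and $-$. Let $\pi_v=1/\kappa$ on heavy indices, and $\pi_v=\nu$ on light indices and on $o$. These masses sum to some $\sigma\le3r^{-6}$. Put $\pi_\pm=(1-\sigma)/2$.

Let $C$ be the block diagonal matrix that vanishes on the bulk and has
$$
C_K=C_0+\mathrm{Diag}(\kappa\mathbf 1-C_0\mathbf 1),\qquad C_{oo}=-(1-1/r)\Lambda\nu .
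$$
The block $C_K$ has row sums $\kappa$ and eigenvalues in $[\kappa/2,2\kappa]$. Define
$$
\mathcal L=\varepsilon\,(I-\pi\mathbf 1^T)(\Lambda\Pi+C)(I-\mathbf 1\pi^T). \tag{8}
$$

We check that $\pi$ and $\mathcal L$ come from a graph. Clearly $\mathcal L\mathbf 1=0$. Let $c=C\mathbf 1$, so that $0\le\mathbf 1^Tc\le N\kappa\le2\Lambda/r^2$. For $u\ne v$,
$$
-\mathcal L_{uv}/\varepsilon=-C_{uv}+\pi_uc_v+\pi_vc_u+(\Lambda-\mathbf 1^Tc)\pi_u\pi_v .
$$
If $u=o$, this equals $\nu c_v+\nu\pi_v(\Lambda/r-\mathbf 1^Tc)>0$. If neither vertex is $o$, only the first term can be negative. In that case both vertices lie in $K$ and one of them, say $u$, is heavy. Then $\pi_uc_v=1\ge C_{uv}$. So all off-diagonal entries of $\mathcal L$ are negative. On the diagonal, $\mathcal L_{vv}\le4\ell\le\delta\pi_v$.

Let $G$ have edge weights $-\mathcal L_{uv}$ and loop weights $\pi_v-\mathcal L_{vv}$, all multiplied by a common factor so that $d_{\min}\ge2$. Whenever $Y^T\pi=0$, equation (8) gives
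$$
f(Y)=\ell\sum_v\pi_v|y_v|^2-(1-1/r)\,\ell\nu|y_o|^2+\varepsilon\,\mathrm{Tr}(Y_K^TC_KY_K). \tag{9}
$$

Define $\mu_0$ by requiring its value of $M$ to be $M_0=(1-1/r)/\nu$. Then $\mu_0\le r\nu$. Call $\mu$ *admissible* if $\mu_0\le\mu\le\frac12-\frac1r$. For such $\mu$ we have $1+4/r\le M\le M_0$.

**Lemma 7.** *The graph $G$ satisfies Theorem 1(a). Moreover, $\lambda^{\rm sdp}_\mu\le(1+1/r)\ell$ for all $\mu\le\frac12-\frac1r$, and $\lambda^{\rm sdp}_\mu\le3\ell/r$ for $\mu\le\mu_0$.*

*Proof.* Applying (9) to the centered indicator of $\{o\}$ shows that its conductance is at most $\ell(1/r+\nu)+\varepsilon\nu N\kappa\le2\ell/r$. In the same way, the conductance of $\{+\}$ is at most
$$
\tfrac12(1+\sigma)(\ell+\varepsilon N\kappa)\le\tfrac12(1+1/r)\ell.
$$
This bounds $\phi_\mu$ for all $\mu\le\frac12-\frac1r$. By (9), every feasible $Y$ has $f(Y)\ge(1-\nu M)\ell$, and $\nu M\le1/r$ when $\mu\ge r\nu$.

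For the last claim, take $k=1$, $y_o=\sqrt{M_0}$, and $y_v=1/\sqrt{M_0}$ on $K$. The two equality constraints in (1) have a solution with $y_\pm=\pm r^{-1/2}+O(r^{-3})$. This point is feasible for all $\mu\le\mu_0$. By (9), its objective is at most $\ell\,(1-(1-1/r)^2)+\varepsilon N\kappa\le3\ell/r$. ∎

**Lemma 8.** *Let $\mu$ be admissible. Suppose that $Y^T\pi=0$, $\ 1-r^{-3}\le\sum\pi_v|y_v|^2\le1$, $\ |y_o|^2\le M$ and $f(Y)\le r\ell$. Then*
$$
\frac1M+\frac1{3r}\le|y_\pm|^2\le1+\frac1r,\qquad |y_+-y_-|\ge\frac1r .
$$

*Proof.* The first two terms of (9) have a nonnegative sum. Hence $\frac\kappa2\sum_K|y_v|^2\le r\Lambda$, which gives $\sum_K\pi_v|y_v|^2\le2r^{-3}$. The balance condition and Cauchy–Schwarz give $|y_++y_-|\le2\sqrt\sigma/(1-\sigma)=O(r^{-3})$. Therefore
$$
|y_\pm|^2=1-\nu|y_o|^2+O(r^{-3}).
$$
The function $1-\nu M-1/M$ is concave in $M$, and it is at least $1/(2r)$ at both $1+4/r$ and $M_0$. This proves the norm bounds. Finally, $|y_+-y_-|\ge2|y_+|-O(r^{-3})\ge1/r$. ∎

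So the norm constraints are inactive on the bulk. This determines the global multipliers and isolates the gadget.

**Lemma 9.** *Let $\mu$ be admissible and $k<r$. No stationary point for $G$ has $\vartheta\le f\le r\ell$.*

*Proof.* Suppose one does. By (2) and (8), there is a vector $w'$ with
$$
\big(\ell\Pi+\varepsilon C-\Pi\,\mathrm{Diag}(g)\big)Y=\pi w'^T .
$$
Lemma 8 and (3) give $g_\pm=\lambda$. The two bulk rows then read $(\ell-\lambda)y_\pm=w'$. Since $y_+\ne y_-$, we get $\lambda=\ell$ and $w'=0$. Hence $SY_K=0$, where
$$
S=C_K+\varepsilon^{-1}\,\mathrm{Diag}\big(\pi_v(\lambda-g_v)\big)_{v\in K}.
$$

Let $v\in K$ maximize $|y_v|$. If $|y_v|^2>1/M$, then $g_v\le\lambda$, so $S_{vv}\ge\kappa-N>N$. But row $v$ of $SY_K=0$ gives $|S_{vv}|\le N$. Thus every row of $Y_K$ has squared norm $1/M$, and $\sqrt M\,Y_K$ is a critical configuration with matrix $S$.

Extend any $x\in\mathbb R^K$ to a vector $\tilde x\perp\pi$ that vanishes on $o$ and is constant on the bulk. Then $\tilde x^TZ\tilde x=\varepsilon\,x^TSx$. By Cauchy–Schwarz, $\tilde x^T\Pi\tilde x\le2\sum_K\pi_vx_v^2$. Since $\vartheta/\varepsilon\le r^{13}$, we conclude that $S+2r^{13}\Pi_K\succeq0$. But $2r^{13}\Pi_K=\eta I_{\rm light}+2r^5I_{\rm heavy}$, which contradicts (4). ∎

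### 3.4 A simple regular graph

Let $G$ now be the graph built from Lemma 6. Its transition matrix $P=I-\Pi^{-1}\mathcal L$ has $P_{vv}\ge1-\delta$. Here $\nu=1/(2r^{35})$ and $\pi$ takes only three values. So all $\pi_v$ and $P_{uv}$ have a common denominator $m=r^{O(1)}$.

Put $\Delta=2m\delta^{-3}$ and $n=4m\Delta$. Replace each vertex $v$ by a class $V_v$ of $\pi_vn\ge4\Delta$ vertices. Between $V_u$ and $V_v$, place a simple bipartite graph with degrees $\Delta P_{uv}$ on $V_u$ and $\Delta P_{vu}$ on $V_v$. It exists because $\pi_uP_{uv}=\pi_vP_{vu}$ and both degrees are smaller than the class sizes.

Inside $V_v$, place a circulant graph of even degree $\Delta P_{vv}$ whose nontrivial adjacency eigenvalues have absolute value at most $\delta\Delta$. Such a graph exists by the random generator argument of Alon and Roichman [1]. Choose $\Delta P_{vv}/2$ generators without replacement from $\{1,\dots,\lfloor(|V_v|-1)/2\rfloor\}$. Each nontrivial eigenvalue, divided by the degree, is a sample mean of cosines with expectation $O(1/|V_v|)$. By Hoeffding's inequality [7], it exceeds $\delta$ in absolute value with probability at most $2e^{-\Omega(\Delta\delta^2)}<1/n$. A union bound finishes the choice.

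The resulting graph $\tilde G$ is simple, connected and $\Delta$-regular, with $n=r^{O(1)}$. Let $\tilde P$ be its transition matrix, and write $\|Y\|^2=\frac1n\sum_i|y_i|^2$. Split $Y=\bar Y+Y^\perp$, where $\bar Y$ consists of the class means.

The matrix $\tilde P$ preserves this splitting and acts on $\bar Y$ as $P$ does. Its part between classes is symmetric with row sums at most $\delta$. Therefore
$$
\|\tilde PY^\perp\|\le2\delta\|Y^\perp\|,\qquad f(Y)\ge f(\bar Y)+(1-2\delta)\|Y^\perp\|^2, \tag{10}
$$
and $f(\bar Y)$ is given by (9).

Lemma 7 also holds for $\tilde G$. Its upper bounds follow by lifting sets and feasible points from $G$. Its lower bound $f(Y)\ge(1-\nu M)\ell$ follows from (9), (10) and $|\bar y_o|^2\le M$.

**Lemma 10.** *Let $\mu$ be admissible and $k<r$. No stationary point for $\tilde G$ has $\vartheta\le f\le r\ell$.*

*Proof.* Suppose one does. We show that it is constant on classes. Equation (2) reads
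$$
(1-g_i)\,y_i=F_i,\qquad\text{where } F_i=(\tilde PY)_i+w. \tag{11}
$$

*The global multipliers are small.* Since $f\le\delta^2$, we have $\|Y^\perp\|^2\le2\delta^2$ and $\|(I-\tilde P)Y\|^2\le2f\le2\delta^2$. In particular, Lemma 8 applies to $\bar Y$. Call $i\in V_+\cup V_-$ *typical* if
$$
|y_i^\perp|^2+|((I-\tilde P)Y)_i|^2\le25\delta^2 .
$$
By Markov's inequality, each bulk class contains at least $n/4$ typical vertices. By Lemma 8, neither norm constraint is active at a typical vertex. So $g_i=\lambda$ and $|\lambda y_i+w|\le5\delta$ there. Typical vectors from opposite bulk classes are at distance at least $1/(2r)$. Subtracting the two inequalities gives $|\lambda|=O(r\delta)$, and then $|w|=O(r\delta)$.

*The coefficients in (11) are almost nonnegative.* Fix any vertex $i$, and let $W$ be the set of typical vertices other than $i$. Test $I-\tilde P-\mathrm{Diag}(g)+\vartheta I$ on the mean-zero vector $e_i-\mathbf 1_W/|W|$. This gives $0\le1-g_i+\vartheta+4/|W|$. Hence
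$$
1-g_i\ge-\delta. \tag{12}
$$

*The deviations from the class means contract.* Let $\rho=M^{-1/2}\ge\sqrt\nu$ and $\bar F_v=(P\bar Y)_v+w$. The mean of $|y_i^\perp|^2$ over any class is at most $2\delta^2/\nu=2\nu^5$. So $|\bar y_v|\ge\rho-2\nu^{5/2}$. Also,
$$
|\bar F_v-\bar y_v|\le2\delta\sqrt M+|w|=O(\nu^{5/2}).
$$
Thus $|\bar F_v|\ge3\rho/4$.

For $F\ne0$, let $\Phi(F)$ be the point of the annulus $\rho\le|y|\le1/\rho$ nearest to $F/(1-\lambda)$. Where $|F|\ge\rho/2$, this map stretches radial and tangential directions by at most $2$. It is therefore $2$-Lipschitz on the ball of radius $\rho/4$ around $\bar F_v$.

Let $i\in V_v$, and suppose first that $F_i$ lies in this ball. Then (11) gives $|1-g_i|\ge\rho^2/2>\delta$, so $1-g_i>0$ by (12). Thus $y_i$ is a positive multiple of $F_i$, and (3) forces $y_i=\Phi(F_i)$. If instead $F_i$ lies outside the ball, we use $|y_i-\Phi(\bar F_v)|\le2/\rho$. In both cases,
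$$
|y_i-\Phi(\bar F_v)|\le8M\,|F_i-\bar F_v|=8M\,|(\tilde PY^\perp)_i| .
$$
Class means minimize squared deviation, so (10) gives $\|Y^\perp\|\le16M\delta\,\|Y^\perp\|$. Since $16M\delta\le16\nu^2<1$, we obtain $Y^\perp=0$.

By (11), $g$ is then constant on classes as well. We have found a stationary point for $G$ with the same objective. Its value of $\vartheta$ is no larger, because test vectors for $G$ lift to $\tilde G$. This contradicts Lemma 9. ∎

### 3.5 Establishing the rank bounds

*Proof of Theorem 1.* We have $\binom{r+2}2\le n<\binom{r+3}2$. Pad the gadget of Lemma 5 with light indices having zero rows, until $N=n-3\le2r^2$. This preserves (4). Let $G$ be the graph of Section 3.3. Part (a) is Lemma 7.

For (b), the value $\mu=r\nu$ is admissible, and $Mn\pi_{\min}\ge n/(2r)\ge2$. So $s\ge2$ in Lemma 4. If $\mathrm{LB}\ge0$, then $\vartheta\le f\le2\lambda^{\rm sdp}_\mu\le r\ell$, contrary to Lemma 9.

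For (c), we have $M\le r$. By (9), every feasible point satisfies $f\le\ell+2\varepsilon\kappa NM\le(1+4/r)\ell$. Lemma 9 then gives $\vartheta>f$. ∎

*Proof of Theorem 2.* Take $\tilde G$, for which (a) was checked in Section 3.4. Let $\mu$ be admissible. Lemma 10 shows that $\widehat{\mathrm{LB}}<0$ whenever $f\le r\ell$. In Lemma 4 we have $s=\min\{\Delta,M\}\ge1+4/r$. So $\mathrm{LB}\ge0$ would imply
$$
\vartheta\le f\le(1+r/4)(1+1/r)\,\ell\le r\ell,
$$
contrary to Lemma 10. For the remaining values $\mu<\mu_0$, Lemmas 4 and 7 give $\mathrm{LB}\le\widehat{\mathrm{LB}}\le\lambda^{\rm sdp}_\mu/2\le2\ell/r$. ∎

*Proof of Proposition 3.* This is a standard duality and rank argument. View the SDP as a program over positive semi-definite matrices $X=YY^T$ with range in $\pi^\perp$. Since all $\pi_v\le1/2$, some closed planar polygon has side lengths $\pi_v$. The Gram matrix of its side directions is feasible and has unit diagonal. Mixing in a little of the suitably scaled projection onto $\pi^\perp$ gives a strictly feasible point.

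By Slater's theorem, an optimum $X^*$ has multipliers $\lambda,g$ satisfying (3), with $Z\succeq0$ on $\pi^\perp$ and $\mathrm{Tr}(ZX^*)=0$. Hence $Z$ maps the range of $X^*$ into the span of $\pi$. By the Barvinok–Pataki bound, some $YY^T$ of rank at most $k_{\rm BP}(n)$ has the same diagonal as $X^*$ and has range inside that of $X^*$. This $Y$ is stationary with $\theta=\vartheta=0$. Lemma 4 gives $f(Y)=\lambda^{\rm sdp}_\mu$. ∎

**Remark.** For admissible $\mu$, global minimizers of (1) are stationary on both graphs, at every rank. Indeed, they have $f\le r\ell$. By Lemma 8, and by the count of typical vertices in the case of $\tilde G$, two distinct rows lie strictly inside the annulus. The gradients of the active constraints are then linearly independent, so multipliers exist.

## 4 Discussion and Future work

In the worst case, the bound of [10] stays negative until the rank is within one of the rank that suffices for an exact solution. The loss comes from tying the multipliers to a low-rank stationary point. In our weighted graphs, the choice $\lambda=\ell$, $g_o=\ell/r$ and $g_v=\ell$ elsewhere makes $Z$ positive semi-definite on $\pi^\perp$, and it certifies $\lambda^{\rm sdp}_\mu\ge(1-\nu M)\ell$. Our theorems do not limit methods that re-optimize the multipliers or use inexact stationarity. Nor do we claim that these examples explain the negative outputs seen on real networks.

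The sharp threshold has two restrictions. The weights in Theorem 1 come from a compactness argument, and part (b) uses one very small $\mu$. With Lemma 6 in place of Lemma 5, the same proof gives polynomially bounded integer weights and $\mu=n^{-O(1)}$, with failure at all ranks below $\sqrt n-O(1)$. The exponent in Theorem 2 is very small, and we have not tried to optimize it. The correct exponent for simple graphs, the case of bounded degree, and the single rank $k_{\rm BP}(n)-1$ remain open.
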